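# Approximating the Low-Rank Mechanism: Strategy Selection with a Sublinear Guarantee under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The matrix mechanism and the Low-Rank Mechanism answer a batch of linear queries by decomposing the workload matrix as $W=BL$ and adding Laplace noise to the queries in $L$. Choosing the best decomposition is a non-convex problem, posed in 2010. Existing solvers are local searches or apply to special workloads. To our knowledge, the best published guarantee for a general workload is a factor equal to its rank $r$, which comes from optimizing for Gaussian noise instead.

We give a deterministic polynomial-time algorithm whose squared error is within a factor $O(\min\{r^{2/3},n^{1/3}\}\log n)$ of the best decomposition, where $n$ is the domain size. The guarantee holds for every real workload and against strategies of any size, and it involves no condition number. The algorithm rounds a new semidefinite relaxation, and we prove that $2/3$ is the exact exponent of that relaxation's gap. Against strategies with only $r$ queries, the ratio improves to $\tilde O(\sqrt r)$.

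## 1 Introduction

Differential privacy [10] protects individuals by adding random noise to published statistics. When many linear queries are asked together, the total error depends heavily on where the noise is added. *Noise on data* (NOD) perturbs each unit count, and *noise on queries* (NOQ) perturbs each answer. Li et al. [16] showed that one can do much better by perturbing a third set of queries, the *strategy*, and reconstructing the answers from it. The Low-Rank Mechanism (LRM) of Yuan et al. [23] expresses the search for a strategy as a matrix decomposition:

$$\mathrm{OPT}(W)=\inf_{W=BL}\ \|B\|_F^2\cdot\Big(\max_j\sum_i|L_{ij}|\Big)^2. \tag{1}$$

Both papers set out to find a good strategy for an arbitrary workload. For Gaussian noise, the corresponding problem is convex in the Gram matrix $L^TL$ and can be solved efficiently [11, 16, 24]. For Laplace noise, the Gram matrix does not even determine the error. Consider four queries on four unit counts:

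$$W=\begin{pmatrix}1&1&1&1\\1&-1&1&-1\\1&1&-1&-1\\1&-1&-1&1\end{pmatrix}.$$

The strategies $L=I$ and $L=W/2$ have the same Gram matrix. With privacy budget $\epsilon$, however, their squared errors are $32/\epsilon^2$ and $128/\epsilon^2$. For a Hadamard workload of rank $r$, the two errors differ by a factor of $r$. This is the factor that the Gaussian relaxation can lose, and we know of no published method that provably loses less on every workload.

This paper improves the factor polynomially. The algorithm rests on three observations.

1. After one quarter of the dimensions is set aside, every strategy can be reweighted so that its Gram matrix has average absolute entry at most $1/r$. This is a convex condition, and imposing it costs only a factor of 5.
2. The *rows* of such a Gram matrix have small $\mathcal L_1$ norm, so they can serve as strategy queries. In the example, they form the better strategy $I$.
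3. Greedily selecting $r^{4/3}$ of these rows leaves a residual workload small enough to answer by NOQ.

The resulting ratio is $O(\min\{r^{2/3},n^{1/3}\}\log n)$ (Theorem 1). The algorithm also returns a lower bound on $\mathrm{OPT}(W)$ that certifies this ratio. No rounding of the same relaxation can certify a smaller exponent of $r$ (Theorem 2). We also give guarantees against low-rank strategies, for the relaxed program of [23], and for the largest per-query error (Theorems 3–5).

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 introduces the relaxation and states the main results. Section 5 gives the algorithm, Section 6 treats the variants, and Section 7 concludes. All proofs are in the appendix.

## 2 Related Work

### 2.1 Differential Privacy Mechanisms

The Laplace mechanism is due to Dwork et al. [10]. Hierarchical and wavelet strategies [14, 22] reduce its error on range queries.

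Hardt and Talwar [13], Bhaskara et al. [3], and Nikolov et al. [20] developed mechanisms within polylogarithmic factors of the best $\epsilon$-differentially private mechanism. If the noise may have any form, their accuracy guarantees are stronger than ours. These mechanisms sample from high-dimensional convex bodies. They neither produce a decomposition nor give an upper bound on (1), so they leave the strategy selection problem open.

### 2.2 Matrix Mechanism

Li et al. [16] write (1) as a semidefinite program with rank constraints. They also propose replacing the $\mathcal L_1$ column norm by the $\mathcal L_2$ norm. That convex problem has value at most $\mathrm{OPT}(W)$ and an optimal strategy with $r$ rows, so Cauchy–Schwarz gives ratio $r$. Keeping only the top $\sqrt n$ singular directions of this strategy, and answering the rest by NOD, gives ratio $O(\sqrt n)$.

The factor $r$ is inherent to that relaxation. If the columns of $W$ are all the vectors in $\{\pm1\}^r$, its value is at most $r^2$, whereas $\mathrm{OPT}(W)=\Omega(r^3)$ by [13].

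Yuan et al. [23] attack (1) with an augmented Lagrangian method, which need not reach a global optimum [24]. HDMM [19] searches within parameterized families of strategies. Recent work bounds the optimum for the prefix-sum matrix [1, 5, 18]. Bulánek et al. [5] also show that the per-query version of (1) governs the space of a turnstile sketch.

Program (1) resembles the search for sparse vectors in a subspace. The published ratios for such problems are also polynomial [15], and one version is hard to approximate within almost polynomial factors [4]. We use neither result.

Several of our ingredients have precedents:

- An entrywise $\mathcal L_1$ bound on a semidefinite variable appears in sparse PCA [8].
- Setting aside the expensive part of a solution is in the spirit of knapsack-cover inequalities [6].
- Working with a few rows of a Gram matrix is the Nyström method [21], and trace-inverse potentials are familiar from [2].
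- Recursion on the dimension appears in [13, 20], and cube-root budget allocation in [7].

The relaxation, its validity for (1), and the analysis of its gap appear to be new.

## 3 Preliminaries

The database is a vector $x\in\mathbb R^n$ of unit counts. The workload is a nonzero matrix $W\in\mathbb R^{m\times n}$, and the exact answers are $Wx$. Throughout,

$$r=\mathrm{rank}(W),\qquad t=\min\{r,\sqrt n\}.$$

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix. Logarithms are binary, and $\tilde O$ hides factors polylogarithmic in $n$.

### 3.1 Differential Privacy

A mechanism is $\epsilon$-differentially private if the probability of every output event changes by a factor of at most $e^\epsilon$ between databases with $\|x-x'\|_1\le1$.

Let $\Delta(L)=\max_j\sum_i|L_{ij}|$ be the sensitivity of $L$. Given $W=BL$, LRM releases $B(Lx+\xi)$, where $\xi$ has independent Laplace entries of scale $\Delta(L)/\epsilon$. This release is $\epsilon$-differentially private, and its expected squared error is $2\|B\|_F^2\Delta(L)^2/\epsilon^2$ [23, Lemma 1]. Our algorithms read only $W$, so they consume no privacy budget.

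### 3.2 Workload Decompositions

**Definition 1 (Cost).** The *cost* of a pair $(B,L)$ is $\|B\|_F^2\Delta(L)^2$. If $L$ has $p$ columns, the *mean cost* is $\|B\|_F^2\bar\Delta(L)^2$, where $\bar\Delta(L)=\frac1p\sum_{i,j}|L_{ij}|$.

Both quantities are unchanged when $(B,L)$ is replaced by $(\alpha B,L/\alpha)$. The infimum in (1) allows $L$ to have any number of rows.

**Definition 2 (Sub-workload).** A *sub-workload* of $W$ is a matrix $Q^TW_J$. Here $W_J$ is the restriction of $W$ to a nonempty set $J$ of columns, and $Q$ has orthonormal columns lying in the column space of $W$.

**Lemma 1.**

*(a) Every sub-workload $X$ of $W$ satisfies $\mathrm{OPT}(X)\le\mathrm{OPT}(W)$.*

*(b) Decompositions of $X_1,\dots,X_k$ with mean costs $c_1,\dots,c_k$ can be merged into a decomposition of $\sum_hX_h$ with mean cost at most $(\sum_hc_h^{1/3})^3$. The same holds for costs.*

*(c) If $J_1,\dots,J_k$ partition the columns, decompositions of the $W_{J_h}$ with costs $c_h$ can be merged into a decomposition of $W$ with cost at most $\sum_hc_h$.*

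## 4 Convex Relaxation

For a matrix $X\in\mathbb R^{d\times p}$, let $\mathrm{SDP}(X)$ be the value of the following program. The variables are symmetric matrices $Z,M\in\mathbb R^{d\times d}$ and $Y\in\mathbb R^{p\times p}$.

$$\begin{aligned}
\text{Minimize: }\ &\mathrm{tr}(Z)\\
\text{s.t. }\ &\begin{pmatrix}Z&(I-M)X\\X^T(I-M)&Y\end{pmatrix}\succeq0,\\
&Y_{jj}\le1\quad\text{and}\quad\sum_k|Y_{jk}|\le p/d\quad\text{for all }j,\\
&0\preceq M\preceq I,\qquad\mathrm{tr}(M)\le d/4.
\end{aligned}\tag{2}$$

With $M=0$ and without the bound on the row sums of $|Y|$, this is the Gaussian program. The row-sum bound expresses the sparsity that Laplace noise requires.

That bound alone would not give a valid relaxation, because a good strategy may contain a few dense queries of great importance, such as the total count. The variable $M$ excuses the directions served by those queries. The algorithm returns to them later.

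**Lemma 2.** *For every $X$, $\ \mathrm{SDP}(X)\le5\,\mathrm{OPT}(X)$.*

### 4.1 Optimality Analysis

Let $\mathrm{SDP}^*(W)$ be the supremum of $\mathrm{SDP}(X)$ over all sub-workloads $X$ of $W$. Lemmas 1 and 2 give $\mathrm{SDP}^*(W)\le5\,\mathrm{OPT}(W)$. Our main result is an algorithmic converse.

**Theorem 1.** *For every workload $W$, Algorithm 1 runs in deterministic polynomial time and returns a decomposition $W=BL$ of cost*

$$O\big(t^{2/3}\log 2n\big)\cdot\mathrm{SDP}^*(W)\ \le\ O\big(\min\{r^{2/3},n^{1/3}\}\log 2n\big)\cdot\mathrm{OPT}(W).$$

*It also returns a lower bound on $\mathrm{OPT}(W)$, and the cost is at most $O(t^{2/3}\log2n)$ times this lower bound.*

The next theorem shows that the exponent is a property of the relaxation, and cannot be improved by better rounding.

**Theorem 2.** *Let $k\ge16$ be a power of two, and let $q$ be an integer with $2\le q\le k$. There is a workload of rank $r=k^3$ with $n=k^{2q+2}$ columns such that*

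$$\mathrm{OPT}(W)\ \ge\ \Omega\big(q^{-2}\,r^{2/3-4/(3q)}\big)\cdot\mathrm{SDP}^*(W).$$

For any fixed $\delta>0$, a constant $q$ gives gap $\Omega(r^{2/3-\delta})$ with $n$ polynomial in $r$. The choice $q=\log k$ gives gap $\Omega(r^{2/3}/\log^2r)$ with $\log n=O(\log^2r)$. This matches Theorem 1 up to polylogarithmic factors.

## 5 Decomposition Algorithm

Algorithm 1 has two loops. The inner loop solves and rounds (2), and then continues on the directions that $M$ excused. These are fewer than half of the current dimensions.

The inner loop controls only the mean sensitivity. The outer loop therefore keeps the columns whose sensitivity is at most twice the mean, and repeats on the others. All programs are solved to additive accuracy $\eta=\|W\|_F^2/(4n)$.

**Algorithm 1: Workload Matrix Decomposition**

1. Set $J\leftarrow\{1,\dots,n\}$.
2. While $J\neq\emptyset$:
   - (a) Let the columns of $Q$ be an orthonormal basis of the column space of $W$.
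   - (b) While $Q$ has $d\ge1$ columns:
     - Find a feasible point $(Z,Y,M)$ of (2) for $X=Q^TW_J$, with $\mathrm{tr}(Z)\le\mathrm{SDP}(X)+\eta$.
     - Set $\tau=\min\{d,n/d\}$. Run Algorithm 2 with $s=d\tau^{1/3}$ to obtain $(B,L,R)$.
     - Write $M=\sum_i\mu_iu_iu_i^T$ with orthonormal $u_i$. Set $T=\sum_{\mu_i\le1/2}(1-\mu_i)^{-1}u_iu_i^T$, and let $U$ have as columns the $u_i$ with $\mu_i>1/2$.
     - Record the pair $(QTB,L)$.
     - Record the pair $(QT,R)$ if $d^2\le n$, and the pair $(QTR,I)$ otherwise.
     - Set $Q\leftarrow QU$.
   - (c) Merge the pairs recorded in (b) by Lemma 1(b), obtaining $(B',L')$.
   - (d) Keep $B'$ together with the columns of $L'$ whose absolute sum is at most $2\bar\Delta(L')$. Remove these columns from $J$.
3. Merge the kept decompositions by Lemma 1(c). Return the result and $z_{\max}/10$, where $z_{\max}$ is the largest value of $\mathrm{tr}(Z)$ encountered.

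**Algorithm 2: Greedy Rounding**

1. Set $z=\mathrm{tr}(Z)$. Factor the block matrix in (2) to obtain $A$ and $V=(v_1,\dots,v_p)$ with $Z=AA^T$, $Y=V^TV$ and $(I-M)X=AV$.
2. Set $H\leftarrow I$, and let $S$ be a matrix with no columns.
3. While some $j$ has $\|AH^{-1}v_j\|^2>2z/s$, append $v_j$ to $S$ and set $H\leftarrow H+v_jv_j^T$. An index may be chosen more than once.
4. Return $B=AH^{-1}S$, $\ L=S^TV$ and $R=AH^{-1}V$.

Each row of $L=S^TV$ is a row of $Y$. This is how the row-sum constraint becomes a bound on sensitivity.

**Lemma 3.** *For every real $s>0$, Algorithm 2 performs fewer than $s$ iterations. Its output satisfies*

$$(I-M)X=BL+R,\qquad\|B\|_F^2\le z/4,\qquad\bar\Delta(L)\le s/d,$$

*and every column of $R$ has squared norm at most $2z/s$.*

**Approximation Analysis.** The pair $(B,L)$ has mean cost $O(zs^2/d^2)$, and answering $R$ by NOQ costs $O(zd^2/s)$. The two terms balance at $s=d^{4/3}$, where both are $O(zd^{2/3})$. When $d^2>n$, NOD gives a better bound for $R$, which leads to the bound in terms of $n$. The losses at different dimensions form geometric series.

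**Lemma 4.** *The pair $(B',L')$ formed in step 2(c) is a decomposition of $W_J$ with mean cost $O(t^{2/3})\,z_{\max}$.*

**Complexity Analysis.** Algorithm 1 solves at most $\log(2r)\log(2n)$ semidefinite programs, each of order $O(n)$. Each is followed by fewer than $r^{4/3}$ rank-one updates.

As is customary, we treat eigendecompositions as exact. In finite precision, any small remainder $W-BL$ can be answered by NOD and merged by Lemma 1(b). Privacy is unaffected, because the noise is calibrated to the computed $\Delta(L)$.

## 6 Variants of the Decomposition Problem

### 6.1 Low-Rank Strategies

LRM favors strategies whose size is close to the rank. Let $\mathrm{OPT}_{\rm row}(W)$ be the value of (1) when the rows of $L$ must lie in the row space of $W$. Every decomposition with exactly $r$ strategy queries satisfies this condition.

**Theorem 3.** *A deterministic polynomial-time algorithm finds a decomposition of $W$ with $O(r\log^2(2r)\log2n)$ strategy queries and cost*

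$$O\big(\sqrt r\,\log^4(2r)\log2n\big)\cdot\mathrm{OPT}_{\rm row}(W).$$

The rows of the returned strategy need not lie in the row space of $W$.

### 6.2 Relaxed Decompositions

The relaxed program of [23] allows $BL$ to differ from $W$. Let $\mathrm{OPT}_\gamma(W)$ be the infimum of the cost over pairs with $\|W-BL\|_F\le\gamma$.

**Theorem 4.** *Given $W$ and $\gamma>0$, a deterministic polynomial-time algorithm finds a pair $(B,L)$ of cost $O(t^{2/3}\log2n)\cdot\mathrm{OPT}_\gamma(W)$ such that*

$$\|W-BL\|_F\le2\gamma\sqrt{\log(2r)\log(2n)}.$$

### 6.3 Largest Per-Query Error

Let $\mathrm{OPT}_\infty(W)$ be the value of (1) with $\|B\|_F^2$ replaced by the largest squared row norm of $B$. This objective is proportional to the largest variance of an answer.

**Theorem 5.** *A deterministic polynomial-time algorithm finds a decomposition whose value under this objective is $O(t^{2/3}\log(2n)\log^2(2m))\cdot\mathrm{OPT}_\infty(W)$.*

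## 7 Conclusion

The best Laplace strategy for an arbitrary workload can be approximated in polynomial time within a factor $\tilde O(\min\{r^{2/3},n^{1/3}\})$. The exponent of $r$ is exact for the relaxation used.

These results do not settle the approximability of (1). The ratio is still polynomial, and Theorem 2 limits one relaxation rather than all efficient algorithms. We have not optimized the constants or evaluated the algorithm experimentally. A natural next question is whether the ratio $\tilde O(\sqrt r)$ of Theorem 3 can be achieved against all strategies.

## References

[1] P. Arkhipov and N. P. Kalinin. Improved error bounds for pure differentially private continual counting via matrix factorization. arXiv:2607.08963, 2026.

[2] J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *STOC*, 2009.

[3] A. Bhaskara, D. Dadush, R. Krishnaswamy, and K. Talwar. Unconditional differentially private mechanisms for linear queries. *STOC*, 2012.

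[4] V. Bhattiprolu. Inapproximability of $\ell_1\to\ell_2$ subspace distortion. arXiv:2611.22531, 2026.

[5] J. Bulánek, R. Kumar, R. Meka, J. Nelson, and T. Sarlós. A matrix factorization approach in turnstile streaming. arXiv:2607.28819, 2026.

[6] R. Carr, L. Fleischer, V. Leung, and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. *SODA*, 2000.

[7] G. Cormode, C. Procopiuc, D. Srivastava, E. Shen, and T. Yu. Differentially private spatial decompositions. *ICDE*, 2012.

[8] A. d'Aspremont, L. El Ghaoui, M. Jordan, and G. Lanckriet. A direct formulation for sparse PCA using semidefinite programming. *SIAM Review*, 2007.

[9] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[10] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

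[11] A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

[12] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[13] M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[14] M. Hay, V. Rastogi, G. Miklau, and D. Suciu. Boosting the accuracy of differentially private histograms through consistency. *PVLDB*, 2010.

[15] S. B. Hopkins and S. Tiegel. Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications. arXiv:2605.25303, 2026.

[16] C. Li, M. Hay, V. Rastogi, G. Miklau, and A. McGregor. Optimizing linear counting queries under differential privacy. *PODS*, 2010.

[17] R. Lidl and H. Niederreiter. *Finite Fields*, 2nd ed. Cambridge University Press, 1997.

[18] H. Lin, V. Mirrokni, and D. P. Woodruff. A near-optimal lower bound for prefix-matrix factorizations. arXiv:2608.08238, 2026.

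[19] R. McKenna, G. Miklau, M. Hay, and A. Machanavajjhala. Optimizing error of high-dimensional statistical queries under differential privacy. *PVLDB*, 2018.

[20] A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: the sparse and approximate cases. *STOC*, 2013.

[21] C. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. *NIPS*, 2000.

[22] X. Xiao, G. Wang, and J. Gehrke. Differential privacy via wavelet transforms. *ICDE*, 2010.

[23] G. Yuan, Z. Zhang, M. Winslett, X. Xiao, Y. Yang, and Z. Hao. Low-rank mechanism: optimizing batch queries under differential privacy. *PVLDB*, 2012.

[24] G. Yuan, Y. Yang, Z. Zhang, and Z. Hao. Convex optimization for linear query processing under approximate differential privacy. *KDD*, 2016.

## Appendix A: Proofs

### Lemma 1

*Proof.* (a) If $W=BL$, then $Q^TW_J=(Q^TB)L_J$, and neither factor of the cost increases.

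In (b) and (c), a pair of cost or mean cost zero represents the zero matrix and can be dropped.

(b) Rescale each pair so that $\|B_h\|_F^2=\bar\Delta(L_h)=c_h^{1/3}$. Place the $B_h$ side by side and stack the $L_h$. Both $\|B\|_F^2$ and $\bar\Delta(L)$ then equal $\sum_hc_h^{1/3}$. The argument for costs is the same, since $\Delta$ is subadditive under stacking.

(c) Rescale so that $\Delta(L_h)=1$. Place the $B_h$ side by side and make $L$ block diagonal. ∎

### Lemma 2

*Proof.* The case $X=0$ is trivial. Otherwise let $X=BL$ with $\Delta(L)=1$, and put $\Phi=\|B\|_F^2$. Write $b_i$ for the columns of $B$ and $\ell_i^T$ for the rows of $L$.

Fewer than $d/4$ columns have $\|b_i\|^2>4\Phi/d$. Let $M$ be the orthogonal projector onto their span. It satisfies the last line of (2). The vectors $\tilde b_i=(I-M)b_i$ satisfy

$$\|\tilde b_i\|^2\le\min\{\|b_i\|^2,\ 4\Phi/d\}\quad\text{for all }i.$$

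Let $\pi_i=\|\ell_i\|_1/p$, so that $\sum_i\pi_i=\bar\Delta(L)\le1$. Put $\omega_i=1+d\pi_i$, and define

$$Z=\sum_i\omega_i\tilde b_i\tilde b_i^T,\qquad Y=\sum_i\omega_i^{-1}\ell_i\ell_i^T.$$

Since $(I-M)X=\sum_i\tilde b_i\ell_i^T$, the block matrix in (2) equals $\sum_iy_iy_i^T$, where $y_i$ is the concatenation of $\omega_i^{1/2}\tilde b_i$ and $\omega_i^{-1/2}\ell_i$. It is therefore positive semidefinite.

Next, $Y_{jj}\le\sum_iL_{ij}^2\le1$, and

$$\sum_k|Y_{jk}|\le\sum_i|L_{ij}|\,\frac{p\pi_i}{1+d\pi_i}\le\frac pd.$$

Finally,

$$\mathrm{tr}(Z)=\sum_i\|\tilde b_i\|^2+d\sum_i\pi_i\|\tilde b_i\|^2\le\Phi+4\Phi.$$

Taking the infimum over decompositions proves the lemma. ∎

### Lemma 3

*Proof.* The potential $\mathrm{tr}(AH^{-1}A^T)$ starts at $z$ and is always nonnegative. Since $H\succeq I$ and $\|v_j\|^2=Y_{jj}\le1$, we have $v_j^TH^{-1}v_j\le1$. By the Sherman–Morrison formula, an iteration decreases the potential by

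$$\frac{\|AH^{-1}v_j\|^2}{1+v_j^TH^{-1}v_j}>\frac zs.$$

Hence there are fewer than $s$ iterations.

At termination $H=I+SS^T$, so

$$(I-M)X=AH^{-1}(SS^T+I)V=BL+R.$$

The singular values of $H^{-1}S$ have the form $\sigma/(1+\sigma^2)\le1/2$, where $\sigma$ is a singular value of $S$. Thus $\|B\|_F^2\le\|A\|_F^2/4=z/4$.

The matrix $L$ consists of fewer than $s$ rows of $Y$, each of absolute sum at most $p/d$. Hence $\bar\Delta(L)\le s/d$. The bound on the columns of $R$ is the stopping condition. ∎

### Lemma 4

*Proof.* Consider one inner iteration. By construction, $\|T\|\le2$ and $T(I-M)=I-UU^T$. The products of the two recorded pairs therefore sum to

$$QT(BL+R)=QT(I-M)Q^TW_J=\big(QQ^T-(QU)(QU)^T\big)W_J.$$

Since $M\succeq0$ and $\mathrm{tr}(M)\le d/4$, the matrix $U$ has fewer than $d/2$ columns. So the loop ends after at most $\log2r$ iterations, and the displayed sums telescope to $W_J$.

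By Lemma 3, the pair $(QTB,L)$ has mean cost at most $zs^2/d^2=z\tau^{2/3}$.

For the residual, Cauchy–Schwarz gives $\Delta(R)^2\le2zd/s$. Since $\|QT\|_F^2\le4d$, the pair $(QT,R)$ has cost at most $8zd^2/s$. The pair $(QTR,I)$ has cost at most $8zn/s$. Because $\min\{d^2,n\}=d\tau$, the recorded one has mean cost at most $8z\tau^{2/3}$.

Let $d_h$ and $\tau_h$ be the values of $d$ and $\tau$ in iteration $h$. Lemma 1(b) bounds the merged mean cost by

$$27\,z_{\max}\Big(\sum_h\tau_h^{2/9}\Big)^3.$$

Every $\tau_h$ is at most $t$. Among the iterations with $d_h>\sqrt n$, the values $\tau_h=n/d_h$ at least double each time. Among the others, the values $\tau_h=d_h$ at least halve each time. Hence

$$\sum_h\tau_h^{2/9}\le\frac{2t^{2/9}}{1-2^{-2/9}},$$

which proves the lemma. ∎

### Theorem 1

*Proof.* **Cost.** By Markov's inequality, step 2(d) keeps at least half of the columns in $J$. There are therefore at most $\log2n$ outer iterations. The cost of each kept decomposition is at most four times the mean cost of $(B',L')$. By Lemmas 4 and 1(c), the output is a decomposition of $W$ with cost $O(t^{2/3}\log2n)\,z_{\max}$.

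**Lower bound.** Let $w$ be a longest column of $W$. The $1\times1$ matrix $(\|w\|)$ is a sub-workload, and its value in (2) is $\frac9{16}\|w\|^2\ge\eta$. Hence

$$z_{\max}\le\mathrm{SDP}^*(W)+\eta\le2\,\mathrm{SDP}^*(W)\le10\,\mathrm{OPT}(W).$$

This proves both the approximation ratio and the validity of the returned lower bound.

**Running time.** Scale so that $\|W\|_F=1$. Then $\eta=1/(4n)$, and every sub-workload has $\|X\|\le1$. The point

$$M=I/8,\qquad Y=I/(2d),\qquad Z=8dI$$

satisfies every constraint of (2) with margin $\Omega(1/d)$. Adding the constraint $\mathrm{tr}(Z)\le9d^2$ does not change the optimum. The feasible region then lies in a ball of polynomial radius and contains a known ball of inverse-polynomial radius. The ellipsoid method [12] therefore finds a feasible $\eta$-optimal point in polynomial time. The remaining work consists of polynomially many matrix operations. ∎

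### Theorem 2

*Proof.* The workload consists of $k^2$ copies of a code of length $k^2$, placed in well-separated subspaces of $\mathbb R^r$.

**The code.** Let $\mathbb F$ be the field with $k^2$ elements, and let $\mathrm{Tr}$ be its trace to $\mathbb F_2$. For each of the $k^{2q}$ polynomials $f(a)=\sum_{i=1}^qc_ia^{2i-1}$ over $\mathbb F$, define the unit vector

$$x_f=\frac1k\big((-1)^{\mathrm{Tr}f(a)}\big)_{a\in\mathbb F}.$$

Weil's bound [17, Theorem 5.38] states that $|\sum_a(-1)^{\mathrm{Tr}f(a)}|\le(\deg f-1)k$ whenever $f$ has odd degree. Thus

$$|\langle x_f,x_{f'}\rangle|\le2q/k\qquad(f\ne f').\tag{3}$$

For uniformly random $f$ and every vector $e$, we also have

$$\mathbb E\,x_fx_f^T=I/k^2,\qquad\mathbb E\langle x_f,e\rangle^{2q}\le(2q/k^2)^q\|e\|^{2q}.\tag{4}$$

To see this, take an even number of field elements $a_l$, at most $2q$ in all. The expectation of $\prod_l(-1)^{\mathrm{Tr}f(a_l)}$ is zero unless $\sum_la_l^j=0$ for every odd $j<2q$. By squaring, these equations extend to all $1\le j\le2q$. The Vandermonde determinant then forces every nonzero element to occur an even number of times, and hence zero does too. So these moments agree with those of independent signs, and (4) follows from Khintchine's inequality.

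**The subspaces.** There are matrices $U_1,\dots,U_{k^2}\in\mathbb R^{r\times k^2}$, each with orthonormal columns, whose ranges together span $\mathbb R^r$ and which satisfy

$$\sum_{g\in\Gamma}U_gU_g^T\preceq36I\qquad\text{whenever }|\Gamma|\le k.\tag{5}$$

Indeed, take independent standard Gaussian $r\times k^2$ matrices $G_g$, and put $U_g=G_g(G_g^TG_g)^{-1/2}$. For a standard Gaussian $a\times b$ matrix with $a\ge b$, each of the events $\sigma_{\max}>\sqrt a+\sqrt b+u$ and $\sigma_{\min}<\sqrt a-\sqrt b-u$ has probability at most $e^{-u^2/2}$ [9, Theorem II.13].

Except with probability at most $k^2e^{-r/32}+k^{2k}e^{-r/2}<1$, every $G_g$ has $\sigma_{\min}\ge\sqrt r/2$, and every concatenation of $k$ of them has norm at most $3\sqrt r$. Then $U_gU_g^T\preceq(4/r)G_gG_g^T$, which gives (5). The spanning property holds almost surely.

Let $W$ have the columns $U_gx_f$, for all $g$ and $f$. It has rank $r$ and $k^{2q+2}$ columns.

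**The relaxation is small.** Let $X=Q^TW_J$ be a $d\times p$ sub-workload. We use $M=0$. If $p\le d$, then $Y=(p/d)I$ and $Z=(d/p)XX^T$ are feasible, with value at most $d\le k^3$.

Suppose $p>d$. Let $p_g$ be the number of columns of $J$ in copy $g$, and let $C_g$ be the matrix of their codewords. Put $\omega_g=1+2qdp_g/(kp)$. Let $Y$ be block diagonal with blocks $C_g^TC_g/\omega_g$, and let $Z=\sum_g\omega_gQ^TU_gU_g^TQ$.

As in Lemma 2, the block matrix in (2) is positive semidefinite, and $Y_{jj}\le1$. By (3), a row of $Y$ in block $g$ has absolute sum at most $(1+2qp_g/k)/\omega_g\le p/d$. The value is at most

$$k^2\sum_g\omega_g=k^2\big(k^2+2qd/k\big)\le(2q+1)k^4.$$

Hence $\mathrm{SDP}^*(W)\le(2q+1)k^4$.

**Every decomposition is expensive.** Put $\theta=k^{2-4/q}/(8q)$ and $c=1/3000$. Suppose, for a contradiction, that $W=BL$ with $\Delta(L)=1$ and $\|B\|_F^2\le c\theta k^4$.

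Let $P$ be the orthogonal projector onto the span of the columns $b_i$ with $\|b_i\|^2>\theta k/36$. Its rank is at most $36ck^3$. Splitting the copies into $k$ groups of size $k$ and applying (5) gives $\sum_gU_gU_g^T\preceq36kI$. Thus

$$\sum_g\mathrm{tr}(U_g^TPU_g)\le1296\,ck^4.\tag{6}$$

Let $y_{gi}=U_g^T(I-P)b_i$, and call the pair $(g,i)$ *large* if $\|y_{gi}\|^2>\theta$. Since $\|(I-P)b_i\|^2\le\theta k/36$, inequality (5) shows that each $i$ belongs to fewer than $k$ large pairs. Applying (5) to exactly those pairs shows that their number is at most $36\|b_i\|^2/\theta$.

Let $P_g$ be the orthogonal projector onto the span of the $y_{gi}$ with $(g,i)$ large. Then

$$\sum_g\mathrm{rank}(P_g)\le36\,ck^4.\tag{7}$$

Define $F_g=(I-P_g)U_g^T(I-P)U_g$. It satisfies

$$\mathrm{tr}(F_g)\ge k^2-\mathrm{rank}(P_g)-\mathrm{tr}(U_g^TPU_g).$$

Since $1332c<1/2$, inequalities (6) and (7) give some $g$ with $\mathrm{tr}(F_g)\ge k^2/2$. Fix this $g$ and put $e_i=(I-P_g)y_{gi}$. Then $\|e_i\|^2\le\min\{\theta,\|b_i\|^2\}$ for every $i$.

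Applying $(I-P_g)U_g^T(I-P)$ to column $(g,f)$ of $W=BL$ gives $F_gx_f=\sum_iL_{i,(g,f)}e_i$. By (4) and $\Delta(L)=1$,

$$\frac12\le\mathbb E\langle x_f,F_gx_f\rangle\le\mathbb E\max_i|\langle x_f,e_i\rangle|\le\Big(\sum_i\mathbb E\langle x_f,e_i\rangle^{2q}\Big)^{1/(2q)}.$$

Raising this to the power $2q$ and using (4) again yields

$$4^{-q}\le(2q/k^2)^q\,\theta^{q-1}\|B\|_F^2\le ck^4(2q\theta/k^2)^q=c\,4^{-q},$$

a contradiction. Therefore $\mathrm{OPT}(W)\ge k^{6-4/q}/(24000q)$. Dividing by $(2q+1)k^4$ and substituting $k=r^{1/3}$ proves the theorem. ∎

### Theorem 3

*Proof.* Add to (2) the linear constraint that the range of $Y$ lies in the row space of $W_J$. If the rows of $L$ lie in the row space of $W$, the matrix $Y$ built in Lemma 2 from $(Q^TB,L_J)$ satisfies this constraint. Since $\eta\le\mathrm{OPT}(W)$, every computed value satisfies $z\le6\,\mathrm{OPT}_{\rm row}(W)$.

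The modified program is solved as before. A relative interior point is $M=I/8$, $Y=\Pi/(2dp)$, $Z=8dpI$, where $\Pi$ projects onto the row space of $W_J$.

Now $\mathrm{rank}(Y)\le r$. By restricting to the span of the $v_j$ and padding with zeros, we may assume that $V$ has $r$ rows and $\|A\|_F^2\le z$. Put

$$\lambda=\log2r,\qquad\kappa=\frac{d^2}{r^{3/2}\lambda}.$$

Modify Algorithm 2 to use the threshold $2z/(\kappa r)$ and the update $H\leftarrow H+\kappa v_jv_j^T$.

An iteration with $\kappa v_j^TH^{-1}v_j\le1$ decreases $\mathrm{tr}(AH^{-1}A^T)$ by more than $z/r$, so there are fewer than $r$ of these. Every other iteration at least doubles $\det H$. After $N$ iterations, the arithmetic–geometric mean inequality gives

$$2^{N-r}\le\det H\le(1+\kappa N/r)^r.$$

Since $\kappa\le\sqrt r$, it follows that $N=O(r\lambda)$.

Return $B=\sqrt\kappa AH^{-1}S$, $\ L=\sqrt\kappa S^TV$ and $R=AH^{-1}V$. As in Lemma 3,

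$$(I-M)X=BL+R,\qquad\|B\|_F^2\le z/4,\qquad\bar\Delta(L)\le\sqrt\kappa N/d.$$

In Algorithm 1, always record $(QTB,L)$ and $(QT,R)$. Their mean costs are at most $z\kappa N^2/d^2$ and $8zd^2/(\kappa r)$, and both are $O(z\sqrt r\,\lambda)$. Together they have $O(r\lambda)$ strategy queries.

Each outer iteration merges at most $2\lambda$ pairs, which loses a factor $O(\lambda^3)$ by Lemma 1(b). There are at most $\log2n$ outer iterations, and the stated bounds follow. ∎

### Theorem 4

*Proof.* If $\|W\|_F\le2\gamma$, return the zero pair. Otherwise every feasible pair has $\|BL\|_F\ge\|W\|_F/2$. The squared norm of each column of $BL$ is at most the cost, so $\eta\le\mathrm{OPT}_\gamma(W)$.

Add to (2) a variable $E$ with $\|E\|_F\le\gamma$, and replace $(I-M)X$ by $(I-M)X-E$. A feasible pair for $W$ writes every sub-workload as $X=(Q^TB)L_J+E'$ with $\|E'\|_F\le\gamma$. The construction of Lemma 2, with $E=(I-M)E'$, shows that every computed value satisfies $z\le6\,\mathrm{OPT}_\gamma(W)$.

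Run Algorithm 1 with this program. The cost analysis is unchanged, but each inner iteration leaves an unanswered term $QTE$ of Frobenius norm at most $2\gamma$.

The range of $QT$ is orthogonal to the range of $QU$, which contains the ranges of all later terms of the same outer iteration. So the terms of one outer iteration are mutually orthogonal. Different outer iterations keep disjoint sets of columns. Hence

$$\|W-BL\|_F^2\le4\gamma^2\log(2r)\log(2n).\qquad∎$$

### Theorem 5

*Proof.* Let $\alpha=O(t^{2/3}\log2n)$ be the ratio in Theorem 1. The workload formed by any $m'$ rows of $W$ has rank at most $r$ and optimum at most $m'\,\mathrm{OPT}_\infty(W)$.

Apply Theorem 1 to the queries not yet answered, and scale the strategy to sensitivity 1. By Markov's inequality, at least half of the rows of $B$ have squared norm at most $2\alpha\,\mathrm{OPT}_\infty(W)$. Assign those queries to this strategy and repeat on the rest.

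This takes at most $\log2m$ rounds. Stack the strategies, and reconstruct each query from the strategy of its own round. The sensitivity is at most $\log2m$, and the row norms of $B$ are unchanged. The objective is therefore at most $2\alpha\log^2(2m)\,\mathrm{OPT}_\infty(W)$. ∎
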